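# Crowdsourcing and Precinct Counting: Which Anonymous, Neutral Voting Rules Can Be Approximately Elicited from Large Electorates

Claude

*Autonomous unpublished manuscript*

Platforms for public participation collect far more ideas than any one person can rank. Lee et al. [2014] showed that this need not rule out voting: approximate Borda and Condorcet winners can be found while each participant makes only a few comparisons. They also gave a reading of their guarantees that makes sense for any voting rule. An $\epsilon$-winner is an idea that can be made to win by changing at most an $\epsilon$ fraction of each idea's comparisons.

This leaves the general question of which voting rules can be crowdsourced in that sense. We answer it for anonymous and neutral rules, when the number $m$ of ideas is large and the electorate is at least a suitable polynomial in $m$. The answer is a familiar property from election administration. A rule is *summable* if a precinct can report a short summary in place of its ballots.

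We show that every such rule with summaries of polynomial length can be $\epsilon$-approximated with a number of comparisons per participant that does not depend on $m$. Nothing is assumed about the form of the summary. The questions are nonadaptive and depend on the rule only through a bound on its summary length. The converse also holds: a rule can be reliably approximated with boundedly many comparisons from each of polynomially many participants *exactly when* it can be approximated by anonymous, neutral rules with polynomial summaries.

We also determine the total cost. For fixed $k$ and small fixed $\epsilon$, summaries of $O(m^k\log m)$ bits lead to $\tilde O(m^{2k-1})$ comparisons, where $\tilde O$ hides logarithmic factors. Some such rules need $\Omega(m^{2k-1}/\log m)$ comparisons when each participant makes boundedly many. The nearly linear cost of the Borda rule is the case $k=1$. These results bound the participants' effort, not the time needed to compute the outcome. They give the exact outcome whenever $\epsilon$-changes cannot alter it, but say little about a rule such as plurality, which is sensitive to small shifts in position.

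Earlier results treat rules of a prescribed form. Lee [2015] gives elicitation algorithms for rules defined by pairwise vote counts. The closest characterization is that of Halpern et al. [2024], who build on Bentert and Skowron [2020] to determine which positional scoring rules can be computed *exactly* from rankings of $t$ ideas. Dey and Bhattacharyya [2015] predict winners of particular rules from sampled complete ballots. Summary length has been studied separately, as compilation complexity [Chevaleyre et al. 2009, 2026; Xia and Conitzer 2010].

The proof first shows that a summable rule depends only on a few additive statistics, once a small reserve of ballots is set aside. This follows the spirit of the reduction from turnstile streaming to linear sketches [Ganguly 2008; Li et al. 2014]. That reduction uses deletions and very long streams [Kallaugher and Price 2020], and neither is available here. Neutrality then restricts the statistics through the representation theory of the symmetric group, a tool that Lahaie and Shah [2014] applied to mean proximity rules. Finally, we estimate these statistics from short rankings.

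## 1. ONE SAMPLING ALGORITHM FOR SUMMABLE RULES

Let $C$ be a set of $m$ ideas. A *ballot* is a bijection $\sigma:C\to\{1,\dots,m\}$ giving each idea its position. A *profile* lists the ballots of $n$ participants. A *voting rule* $f$ maps each profile to a nonempty set of winners. It is *anonymous* if it ignores the order of the participants, and *neutral* if relabeling the ideas relabels the winners. For anonymous rules we treat profiles as multisets and write $A+B$ for their union.

A profile $P'$ is *$\epsilon$-close* to $P$ if, for every idea $x$, the two profiles disagree on at most $\epsilon n(m-1)$ of the $n(m-1)$ comparisons involving $x$. The changed ballots must still be rankings. An *$\epsilon$-winner* of $P$ is a member of $f(P')$ for some such $P'$. A *protocol* asks participants pairwise comparisons, possibly adaptively and at random.

An anonymous rule is *$s$-summable*, where $s<n$, if multisets of at most $s+1$ ballots can be given $s$-bit summaries with the following property. Whenever $A$ and $B$ have the same summary, $|A|=|B|$ and $f(A+Y)=f(B+Y)$ for every multiset $Y$ of $n-|A|$ ballots.

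For example, suppose $f$ is computed from $d$ counters, to each of which a ballot adds an integer between $0$ and $m$. Then $f$ is $s$-summable once $(s+2)((s+1)m+1)^d\le 2^s$, which holds for some $s=O(d\log(dm))$. The Borda rule has $s=O(m\log m)$. All scoring rules, Bucklin's rule and all rules based on pairwise counts have $s=O(m^2\log m)$.

In Algorithm 1, $c_0$ is a sufficiently large constant depending only on $k$.

---

**ALGORITHM 1:** Approximating a summable rule

**Input**: $k,\epsilon,\delta$, and a rule $f$ that is used only in the last line
**Output**: A set of winners

- Set $\eta=\epsilon/7$, $\;t=\lceil 64/\eta^2\rceil$, $\;L=\lceil\eta^{-2}\log(m/\delta)\rceil$, $\;\Gamma=(\eta^{-1}\log m)^{c_0}$, $\;R=\lceil m^{k-1}\Gamma\rceil$;
- **for** each of $L$ rounds **do**
  - Split the ideas uniformly at random into $\lfloor m/t\rfloor$ groups of nearly equal size;
  - **for** each nonempty set $S$ of at most $k$ groups, **repeat** $R$ times
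    - Draw a participant uniformly at random and ask her to rank each group in $S$;
- **return** $f(Z+Q)$, where $Z$ is a fixed reserve of ballots (Section 2) and $Q$ is built from the answers (Section 3);

---

We call each request to a participant a *task*. A task takes $O(k\epsilon^{-2}\log(1/\epsilon))$ comparisons.

THEOREM 1.1. *For every integer $k\ge1$ there is a constant $c$ with the following property. Let $\epsilon,\delta\in(0,\frac12)$, and let $f$ be anonymous, neutral and $s$-summable, where*
$$s<\binom{\lceil m/8\rceil}{k+1},\qquad m\ge \frac{c}{\epsilon^2},\qquad n\ge \frac{c\,s^2(s+m\log m)}{\epsilon^2}.$$
*On every profile $P$, with probability at least $1-\delta$, Algorithm 1 returns $f(P')$ for some $P'$ that is $\epsilon$-close to $P$. It issues $N\le m^{2k-1}(\epsilon^{-1}\log m)^{c}\log(1/\delta)$ tasks.*

The probability that anyone receives two tasks is at most $N^2/n$. For large $m$, the first condition holds whenever $s=o(m^{k+1})$.

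THEOREM 1.2. *Let $f$ be an anonymous and neutral rule defined for all $m$ and $n$. The following are equivalent.*

*(a) For every $\epsilon>0$ there are constants $q,c$ such that, whenever $m\ge c$ and $n\ge m^c$, some protocol questions at most $m^c$ participants, asks each at most $q$ comparisons, and on every profile returns an $\epsilon$-winner with probability at least $1-\frac1{4m}$.*

*(b) For every $\epsilon>0$ there is a constant $c$ such that, whenever $m\ge c$ and $n\ge m^c$, some anonymous, neutral, $s$-summable rule with $s<m^c$ selects only $\epsilon$-winners of $f$.*

THEOREM 1.3. *For every $k\ge1$ there is $\epsilon>0$ such that the following holds for every fixed $q$, all large $m$ and all $n\ge m^{k+1}$. There is an anonymous, neutral, $O(m^k\log m)$-summable rule for which every protocol that asks each participant at most $q$ comparisons, and finds an $\epsilon$-winner with probability at least $2/3$ on every profile, needs $\Omega(m^{2k-1}/\log m)$ comparisons in the worst case.*

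## 2. WHAT A SUMMABLE RULE CAN COUNT

Let $f$ be anonymous and $s$-summable. Write $A\sim B$ if $|A|=|B|\le n$ and $f(A+Y)=f(B+Y)$ for every $Y$ of size $n-|A|$. Adding the same ballots to both sides preserves $\sim$, as long as the size stays at most $n$. Call $A\sim B$ a *short relation* if $|A|\le s+1$. By the pigeonhole principle:

$(*)$ Among any $s+1$ ballots, two different subsets form a short relation.

Extend functions on ballots to multisets by summation. Let $W$ be the space of real functions $\varphi$ on ballots with $\varphi(A)=\varphi(B)$ for every short relation. By $(*)$, any $s+1$ evaluation functionals on $W$ are linearly dependent. Hence $\dim W\le s$.

LEMMA 2.1. *Let $\Delta\ge0$ and $n>n_1:=s^2m\log_2m+15s^3+s\Delta$. There are an integer $r\le s$, a map $v$ from ballots to $\{-1,0,1\}^r$, a subspace $\Lambda\subseteq\mathbb R^r$ and a multiset $Z$ of at most $n_1$ ballots such that:*

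*(i) $\langle w,v(\cdot)\rangle\in W$ for every $w\perp\Lambda$;*

*(ii) if $|P|=|Q|=n-|Z|$ and $v(Q)-v(P)$ is within $\ell_\infty$ distance $\Delta$ of $\Lambda$, then $f(Z+Q)=f(Z'+P)$ for some $Z'$ of size $|Z|$.*

PROOF. *Step 1: a reserve that allows cancellation.* Let $X$ be a nonempty set of ballots. At least $(|X|/2)^s$ of the sequences in $X^s$ share one summary, so at least half the members of $X$ occur in these sequences. Keep one such sequence, delete all those members from $X$, and repeat. Starting from all ballots, this ends within $1+\log_2m!\le m\log_2m$ steps. The union $Z_0$ of the kept sequences has the property that, for every ballot $\sigma$, we have $Z_0\sim\sigma+Y$ for some $Y$.

Let $Z_1$ consist of $s$ copies of $Z_0$. Every multiset $E$ of at most $s$ ballots satisfies $Z_1\sim E+Y$ for some $Y$. So, for a short relation with $|E|\le s$,
$$A+E\sim B+E\quad\Longrightarrow\quad A+Z_1\sim B+Z_1.\tag{1}$$

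*Step 2: coordinates.* Given a list $\pi_1,\dots,\pi_j$, write $\pi_U=\sum_{i\in U}\pi_i$. Call $\sigma$ *expressible* if $\sigma+\pi_U+Z_1\sim\pi_V+Z_1$ for some disjoint $U,V\subseteq\{1,\dots,j\}$. Starting from the empty list, append inexpressible ballots as long as possible.

Suppose the list reached length $s+1$. By $(*)$ we would have $\pi_U\sim\pi_V$ with $U\ne V$. Cancel $U\cap V$ using (1). The remaining ballot of largest index is then expressible by its predecessors, a contradiction. So the process stops with $r\le s$ ballots.

For each $\sigma$ fix an expression and put $v(\sigma)=\mathbf 1_V-\mathbf 1_U$. Its coordinates sum to $1$. Let $\Lambda$ be spanned by the vectors $v(A)-v(B)$ of short relations. This gives (i).

*Step 3: two moves.* For a nonnegative integer vector $y$, let $[y]=Z_1+\sum_iy_i\pi_i$. If $\min y\ge1$, then $\sigma+[y]\sim[y+v(\sigma)]$. Iterating, $A+[y]\sim[y+v(A)]$ if $\min y\ge|A|$. Suppose all coordinates of $y$ and $y'$ are at least $2(s+1)$. For multisets of size at most $n$, we obtain two moves.

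- If $y'=y+v(\sigma)-v(\sigma')$, then $\sigma+[y]\sim[y+v(\sigma)]\sim\sigma'+[y']$.
- If $y'=y+v(A)-v(B)$ for a short relation, then $[y]\sim B+[y-v(B)]\sim A+[y-v(B)]\sim[y']$.

*Step 4: exchanging $Q$ for $P$.* Let $M=\lceil\Delta\rceil+14s^2$, $Z=[M\mathbf 1]$ and $n_0=n-|Z|$. Then $|Z|\le n_1$. Choose a basis $d_1,d_2,\dots$ of $\Lambda$ among its generators, so that $\|d_h\|_\infty\le2(s+1)$. Put $u=v(Q)-v(P)$, and choose reals $a_h$ with $\|u-\sum_ha_hd_h\|_\infty\le\Delta$.

The Steinitz lemma says that vectors of norm at most $1$ with sum zero, in an $r$-dimensional normed space, can be ordered so that all partial sums have norm at most $r$ [Grinberg and Sevast'yanov 1980]. Pair the ballots $\sigma$ of $Q$ with the ballots $\sigma'$ of $P$, and apply the lemma to the vectors $v(\sigma)-v(\sigma')-u/n_0$. In the resulting order, the sum $u_j$ of the first $j$ differences $v(\sigma)-v(\sigma')$ satisfies $\|u_j-ju/n_0\|_\infty\le4r$.

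Let $\tau$ increase from $0$ to $1$, and set $j=\lfloor\tau n_0\rfloor$ and
$$y=M\mathbf 1+u_j-\sum_h\lfloor\tau a_h\rfloor d_h .$$
When several of these integers change together, change them one at a time. Throughout,
$$\|y-M\mathbf 1\|_\infty\le\Delta+4r+2+2r(s+1)\le M-2(s+1).$$
Consider the profile made of $[y]$, the first $j$ ballots of $P$ and the last $n_0-j$ ballots of $Q$. Every change to it is one of the two moves. It starts as $Z+Q$ and ends as $Z'+P$, where $Z'$ is the final $[y]$. ∎

Let $F_k$ be the span of the indicators of the events $\sigma(x_1)=p_1,\dots,\sigma(x_k)=p_k$. Identify ballots with permutations, and let $\operatorname{sgn}$ denote the sign.

LEMMA 2.2. *If $f$ is also neutral and $s<\binom{\lceil m/8\rceil}{k+1}$, then $W\subseteq F_k+\operatorname{sgn}\cdot F_k$.*

PROOF. Relabeling preserves short relations, so $W$ is a subrepresentation of the regular representation of $S_m$. The irreducible representations are indexed by partitions $\lambda$ of $m$, and their dimensions count standard tableaux. The space $F_k$ is the sum of the isotypic components whose first row has length at least $m-k$ [Ellis et al. 2011]. Multiplication by the sign transposes partitions.

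Put $a=\lceil m/8\rceil\ge k+1$. Since $\dim W\le s$, it suffices to show that $\lambda$ has at least $\binom a{k+1}$ standard tableaux if its first row and first column are both shorter than $m-k$. Sharper bounds of this kind are due to Rasala [1977].

Suppose the first row has length at least $a$; the case of the first column is symmetric. Then $\lambda$ contains a diagram with $a$ cells in its first row and $k+1$ cells below it. Put $1,\dots,k+1$ at the start of the first row. Any $k+1$ of the next $a$ numbers can fill the lower cells, with the others completing the row. Each such tableau extends to $\lambda$.

Otherwise all hooks have length less than $m/4$. The hook length formula then gives at least $m!/(m/4)^m\ge(4/e)^m\ge2^a$ tableaux. ∎

## 3. ALGORITHM 1 ON AN ARBITRARY PROFILE

Short rankings do not reveal the exact positions on which $F_k$ depends. We therefore replace each ballot by a nearby random ballot that depends only on its rankings of the groups.

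Fix a round. The groups have between $t$ and $2t$ members. Let $\omega=(\omega_i)$ denote a ranking of each group, and let $\omega(\sigma)$ be the one induced by $\sigma$. Define a random ballot $T(\omega)$ in two steps.

1. In each group, draw one independent uniform number in $[0,1]$ per member and assign the numbers in the order $\omega_i$. Rank all ideas by their numbers.
2. For each $j\le m/2$ independently, swap positions $2j-1$ and $2j$ with probability $1/2$.

Let $V_i$ be the span of the functions of $\omega_i$ that depend on the ranks of at most $k$ members. Its dimension is at most $D=(2t)^{2k}$. Choose an orthonormal basis $1,\chi_{i,1},\chi_{i,2},\dots$ of $V_i$ under the uniform distribution. Relabeling within the group preserves $V_i$ and acts transitively on its rankings. So $\sum_a\chi_{i,a}^2$ is constant, and hence at most $D$.

An *index* $\alpha$ consists of a set $S$ of $1$ to $k$ groups, called its support, and a choice of $a_i$ for each $i\in S$. Put $\chi_\alpha=\prod_{i\in S}\chi_{i,a_i}$, and let $\chi$ be the vector of all $\chi_\alpha$. Let $K$ be the convex hull of the points $\chi(\omega)$. Thus $K$ is the set of possible means of $\chi$, and $0\in K$.

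LEMMA 3.1. *(i) For $\varphi\in W$, the expectation $\mathbb E\,\varphi(T(\omega))$ is an affine function of $\chi(\omega)$.*

*(ii) For every $\sigma$ and $x$, the ballots $\sigma$ and $T(\omega(\sigma))$ disagree on at most $2\eta(m-1)$ comparisons involving $x$, in expectation over the groups and $T$.*

PROOF. (i) By Lemma 2.2, it suffices to consider the indicator of $\sigma(x_1)=p_1,\dots,\sigma(x_k)=p_k$ and its product with the sign. The expectation of the indicator depends only on the ranks of $x_1,\dots,x_k$ within their groups, so it is affine in $\chi$. The signed indicator has expectation zero. Indeed, some pair $\{2j-1,2j\}$ avoids $p_1,\dots,p_k$, and swapping it negates the function while preserving the law of $T(\omega)$.

(ii) Let $p_x=(\sigma(x)-1)/(m-1)$, and let $u_x$ be the number assigned to $x$. If its group has size $g$, its rank $J$ there is one plus a hypergeometric variable with mean $(g-1)p_x$ and variance at most $(g-1)/4$. Given $J$, the order statistic $u_x$ has mean $J/(g+1)$ and variance at most $1/(4g)$. Hence
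$$\mathbb E(u_x-p_x)^2\le\frac1{4t}+\frac1{4t}+\frac1{(t+1)^2}\le\frac1t .$$
If step 1 reverses two ideas $x,y$ at distance $d$ in $\sigma$, then $|u_x-p_x|+|u_y-p_y|\ge d/(m-1)$. By Markov's inequality this has probability at most $\min(1,b^2/d^2)$, where $b=2(m-1)/\sqrt t$. Summing over $y$ gives at most $4b\le\eta(m-1)$. Step 2 changes at most one more comparison, and $1\le\eta(m-1)$. ∎

A general rule has no continuity, so the sampling error must be accounted for by changes to ballots. The next two lemmas do this.

LEMMA 3.2. *$K$ contains the Euclidean ball of radius $\kappa=\frac12(16D)^{-k/2}$ around $0$.*

PROOF. We follow the usual proof of Bonami's lemma [O'Donnell 2014]. With $B=16D$, we claim that $\mathbb E\psi^4\le B^j(\mathbb E\psi^2)^2$ whenever $\psi$ is a combination of $1$ and of functions $\chi_\alpha$ with supports of size at most $j$.

Induct on the number of groups. Write $\psi=g+h$ with $h=\sum_a\chi_{i,a}h_a$, where $g$ and the $h_a$ do not involve group $i$. Put $H^2=\sum_ah_a^2$. Averaging over $\omega_i$ sends $h$ to $0$ and $h^2$ to $H^2$. Also $h^2\le DH^2$ and $4gh^3\le2g^2h^2+2h^4$. Therefore
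$$\mathbb E\psi^4\le\mathbb Eg^4+8\,\mathbb Eg^2H^2+3D\,\mathbb EH^4.$$
By induction and the triangle inequality, $(\mathbb Eg^4)^{1/2}\le B^{j/2}\mathbb Eg^2$ and $(\mathbb EH^4)^{1/2}\le B^{(j-1)/2}\mathbb Eh^2$. Cauchy–Schwarz now gives the claim.

For $\psi=\langle w,\chi\rangle$, which has mean zero, Hölder's inequality gives
$$\max\psi\ge\tfrac12\mathbb E|\psi|\ge\tfrac12(\mathbb E\psi^2)^{3/2}(\mathbb E\psi^4)^{-1/2}\ge\kappa\|w\|_2.$$
So no hyperplane separates a point of the ball from $K$. ∎

Using this ball directly would cost about $m^{2k}$ tasks. The randomness of the error saves a factor of $m$. Write $e_S$ for the block of coordinates of $e$ with support $S$.

LEMMA 3.3. *Suppose the blocks $e_S$ are independent, and each is the average of $R$ independent mean-zero vectors with entries bounded by $2D^{k/2}/\eta$ in absolute value. Then $e\in K$ with probability at least $1-\eta$.*

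PROOF. Write $\Pi$ for any factor of the form $(\eta^{-1}\log m)^{O_k(1)}$ whose exponent does not depend on $c_0$. Thus $D$ and $1/\kappa$ are at most $\Pi$, and taking $c_0$ large makes $\Gamma$ exceed any fixed power of $\Pi$.

By Lemma 3.2 and convexity, it suffices to show that $2e$ is within distance $\kappa$ of $K$. The coordinates with support smaller than $k$ have expected squared norm at most $\Pi m^{k-1}/R\le\Pi/\Gamma$. So they contribute at most $\kappa/2$, except with probability $\eta/2$. We now set them to zero, and show that $2e$ is within $\kappa/2$ of $K$ except with probability $\eta/2$.

Given a set $I$ of groups, rankings $\omega_i$ for $i\notin I$, and numbers $\theta_{i,a}$ for $i\in I$, define a vector $X$ by
$$X_\alpha=\prod_{i\in S\cap I}\theta_{i,a_i}\prod_{i\in S\setminus I}\chi_{i,a_i}(\omega_i).$$
If $\|\theta\|_\infty\le1/D$, then $X\in K$. It is the mean of $\chi$ when each $\omega_i$ with $i\in I$ is drawn independently with the nonnegative density $1+\sum_a\theta_{i,a}\chi_{i,a}$. So for any random choice of $(I,\omega,\theta)$, the *truncated mean* $\mathbb E[X\mathbf 1\{\|\theta\|_\infty\le1/D\}]$ lies in $K$.

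*The case $k\ne2$.* We use a random split, as in Barak et al. [2015]. Choose $I$ and the rankings outside $I$ uniformly, and put
$$\theta_{i,a}=\frac{2^{k+1}}k\sum_\beta e_{(i,a)\beta}\,\chi_\beta(\omega).$$
Here $\beta$ ranges over indices supported on $k-1$ groups outside $I$. For $k=1$ there is a single empty $\beta$, with $\chi_\beta=1$.

For fixed $I$ and $\omega$, each $\theta_{i,a}$ is a sum of at most $m^{k-1}R$ independent mean-zero terms of size at most $\Pi/R$. By Hoeffding's inequality, $\|\theta\|_\infty>1/D$ has probability at most $\Pi m\exp(-\Gamma/\Pi)$. Always $\|X\|_2\le\Pi m^{k^2}$. So truncation changes the mean of $X$ by at most $1/\Gamma$ in norm, in expectation over $e$.

Now fix $I$ and average the untruncated $X$ over $\omega$. By orthonormality, a coordinate with $|S\cap I|\le1$ has average $(2^{k+1}/k)e_\alpha$ if $|S|=k$ and $|S\cap I|=1$, and average zero otherwise. A $k$-set meets $I$ exactly once with probability $k2^{-k}$. So after averaging over $I$, these terms contribute exactly $2e$.

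It remains to bound the coordinates with $S\cap I=\{i_1,\dots,i_j\}$ and $j\ge2$. These exist only if $k\ge3$. Put $S_0=S\setminus I$. Expand $\mathbb E_\omega X_\alpha$ and collect terms by the supports $S_1,\dots,S_j$ of the $j$ indices $\beta$. Each collected term is multilinear in the independent blocks $e_{\{i_l\}\cup S_l}$. So different terms are uncorrelated, and each has second moment at most $\Pi R^{-j}$.

A term vanishes unless every group in $S_0\cup\dots\cup S_j$ lies in at least two of these sets. A nonzero term therefore involves at most
$$j+\left\lfloor\frac{(k-j)+j(k-1)}2\right\rfloor=\left\lfloor\frac{k(j+1)}2\right\rfloor\le j(k-1)$$
groups, where the inequality holds because $(j-1)(k-2)\ge1$. Summing over all $\alpha$ and all terms, the expected squared norm of these coordinates is at most $\sum_{j=2}^k\Pi m^{j(k-1)}R^{-j}\le\Pi/\Gamma^2$. Thus the expected distance from $2e$ to $K$ is at most $\Pi/\Gamma$, and Markov's inequality finishes this case.

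*The case $k=2$.* Arrange $e$ as a symmetric matrix $E$ indexed by the pairs $(i,a)$, with zero diagonal blocks. Let $\tau=\Gamma^{-1/4}$. For a unit vector $u$, the form $u^{\mathsf T}Eu$ is a sum of independent mean-zero terms whose squared bounds total at most $\Pi/R$. Hoeffding's inequality over a $1/4$-net of size at most $9^{mD}$ gives
$$\Pr[\|E\|_{\rm op}>\tau/2]\le2\cdot9^{mD}\exp(-m\sqrt\Gamma/\Pi)\le\eta/2.$$
Outside this event, let $I$ contain all groups, and let $\theta$ be a centered Gaussian vector with covariance $\tau\,\mathrm{Id}+2E$. Then $\mathbb EX=2e$ and $\mathbb E\|X\|_2^2\le\Pi m^2$. Also $\Pr[\|\theta\|_\infty>1/D]\le2mD\exp(-1/(2D^2\tau))$. By Cauchy–Schwarz, the truncated mean is within $\kappa/2$ of $2e$. ∎

PROOF OF THEOREM 1.1. The number of tasks is at most $kLRm^k$, as required. Apply Lemma 2.1 with $\Delta=3\sqrt{sn}$. The assumption on $n$ gives $|Z|\le n_1\le\eta n$. Put $n_0=n-|Z|$.

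*Building $Q$.* In round $\ell$, let $\hat a_\alpha$ be the average of $\chi_\alpha$ over the $R$ tasks issued for the support of $\alpha$. Let $\nu_\ell$ be a distribution of $\omega$ under which $\chi$ has mean $(1-\eta)\hat a$. If there is none, let $\nu_\ell$ be uniform. Let $\nu$ be the law of $T(\omega)$ when $\ell$ is uniform and $\omega\sim\nu_\ell$. Choose $Q$ of size $n_0$ with
$$\|v(Q)-n_0\mathbb E_\nu v\|_2\le\sqrt{sn}.$$
Such a $Q$ exists, because independent draws from $\nu$ have expected squared error at most $sn$. This construction uses only $f$ and the answers.

*Modifying a ballot.* Let $\mu$ be the distribution of a uniformly chosen ballot of $P$. In round $\ell$, put $a=\mathbb E_\mu\chi(\omega(\sigma))$ and $e=(1-\eta)(\hat a-a)/\eta$. Call the round *good* if $e\in K$. By Lemma 3.3, this has probability at least $1-\eta$. In a good round, let $\zeta_\ell$ be a distribution under which $\chi$ has mean $e$. Then
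$$(1-\eta)\hat a=(1-\eta)a+\eta e\in K.$$

Round $\ell$ defines a random modification of a ballot $\sigma$, which replaces it by $T(\omega)$. In a good round, take $\omega=\omega(\sigma)$ with probability $1-\eta$, and $\omega\sim\zeta_\ell$ otherwise. In any other round, take $\omega\sim\nu_\ell$. When $\sigma\sim\mu$, the mean of $\chi(\omega)$ in both cases equals its mean under $\nu_\ell$.

Let $\mu'$ be the law of the modified ballot when $\sigma\sim\mu$ and $\ell$ is uniform. By Lemma 3.1(i), every function in $W$ has the same mean under $\mu'$ and $\nu$. By Lemma 2.1(i),
$$\mathbb E_\nu v-\mathbb E_{\mu'}v\in\Lambda.\tag{2}$$

Let $c_\ell(x)\in[0,1]$ be the expected fraction of the comparisons involving $x$ that this modification changes, given round $\ell$. By Lemma 3.1(ii), $\mathbb Ec_\ell(x)\le2\eta+\eta+\eta$. The rounds are independent. So with probability at least $1-m\exp(-2\eta^2L)\ge1-\delta$, the average of $c_\ell(x)$ over rounds is at most $5\eta$ for every $x$. Fix such a run of the algorithm.

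*Finding $P'$.* Modify each participant's ballot independently, using a uniformly chosen round. With probability at least $1-m\exp(-2\eta^2n)>1/2$, the result is $6\eta$-close to $P$. Let $P^-$ consist of the modified ballots of $n_0$ participants sampled without replacement. In each coordinate of $v(P^-)$, the summands have variance at most $1$ and nonpositive covariances. So with probability at least $3/4$,
$$\|v(P^-)-n_0\mathbb E_{\mu'}v\|_2\le2\sqrt{sn}.$$
Fix an outcome with both properties. By (2), $v(Q)-v(P^-)$ is within $\Delta$ of $\Lambda$. Lemma 2.1 gives $f(Z+Q)=f(Z'+P^-)$ for some $Z'$. Give the ballots of $Z'$ to the remaining participants, of whom there are at most $\eta n$. The resulting profile $P'$ is $7\eta$-close to $P$, and $7\eta=\epsilon$. ∎

## 4. FURTHER RESULTS: THE CONVERSE AND THE LIMITS

*Elicitable rules are approximately summable.* Short questionnaires reveal only polynomially many statistics of the electorate, which gives the converse.

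PROOF OF THEOREM 1.2. We may assume $\epsilon<1/2$. Suppose (b) holds, and let $g$ be the summable rule for $\epsilon/2$. Its summary length is below $m^k$ for a fixed integer $k$. Apply Theorem 1.1 to $g$ with error $\epsilon/2$ and $\delta=1/(8m)$, and abort if a participant is drawn twice. For a large enough constant $c$, the hypotheses hold, $N\le m^c$, and $N^2/n\le1/(8m)$. Closeness satisfies the triangle inequality, so this gives (a).

Suppose (a) holds, with a protocol that questions at most $N$ participants. Since $N$ is polynomial in $m$, we may assume $n\ge8mN^2$. Consider an *ideal run* on $P$, in which each newly questioned participant receives an independent uniformly chosen ballot of $P$. Except with probability $N^2/n$, it can be coupled to a real run on a random reordering of $P$. By anonymity, it fails to return an $\epsilon$-winner with probability less than $1/m$. By neutrality, this remains true if we relabel the ideas uniformly at random before the run and undo the relabeling afterwards.

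Let $g(P)$ be the set of ideas that this symmetrized run returns with probability at least $1/m$. It is nonempty and contains only $\epsilon$-winners. The rule $g$ is anonymous and neutral.

In any transcript, one participant's answers concern at most $2q$ ideas. So the law of the ideal run is determined by the number of ballots that rank each $2q$-set in each order. Thus $g$ is computed from at most $m^{2q}$ counters, which gives (b). ∎

*The exponent cannot be improved.* For the lower bounds, let $C=\{1,\dots,m\}$. For $z\in\{\pm1\}^m$, let $\sigma_z$ rank the ideas with $z_x=1$ above the others, with each part in increasing order. Conversely, define $w(\sigma)\in\{\pm1\}^m$ by setting $w_x=1$ exactly when $\sigma(x)\le m/2$. Distances between sign vectors are Hamming distances. Given a constant $\rho>0$, call $z$ *balanced* if $|\sum_xz_x|\le\rho m/2$. We use two facts, for large $m$.

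**(A)** If $P'$ is $\epsilon$-close to $P$, then apart from at most $8\epsilon n/\rho^2$ participants, everyone whose ballot in $P$ is $\sigma_z$ with $z$ balanced has a new ballot $\sigma'$ with $w(\sigma')$ within $\rho m$ of $z$.

Indeed, $w(\sigma_z)$ is within $\rho m/2$ of $z$. Changing $d$ coordinates of $w$ reverses at least $d^2/4$ pairs, and at most $\epsilon nm^2/2$ pairs are reversed in total.

**(B)** Let $\epsilon\le1/100$. Suppose that for all $x<y$, a fraction $3/4\pm2\epsilon$ of $P$ prefers $x$ to $y$. Then in every $\epsilon$-close profile, the Borda winners lie in the first half of $C$ and the Borda losers lie in the second half.

Indeed, the average score of $x$ is $(3m-1)/4-x/2\pm3\epsilon m$. Note that under $\sigma_z$ with uniform $z$, each $x<y$ is preferred to $y$ with probability $3/4$.

PROOF OF THEOREM 1.3. For $k=1$, take the Borda rule and $\epsilon=1/10$. Split the participants as evenly as possible between one ranking and its reverse, and move a uniformly chosen idea to the top of all ballots. It is the only $\epsilon$-winner. Answers do not depend on it until it appears in a question, so $N$ comparisons find it with probability at most $(2N+1)/m$.

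Now let $k\ge2$. We construct $\exp(\Omega(m^k))$ electorates that a short summary distinguishes, but about which each comparison reveals little.

*Step 1: a test function.* Let $p=\lfloor m/k\rfloor$, and fix $k$ disjoint blocks of $p$ coordinates. For a sign vector $u$, let $H(u)=A_1\cdots A_k$ be the product of its block averages. For uniform $u$, put $Y=p(A_2\cdots A_k)^2/8\le pA_2^2/8$. Averaging first over the first block gives
$$\mathbb E\,e^{\pm pH/2}\le\mathbb E\,e^Y\le1+\mathbb E\,Ye^Y\le1+\tfrac18p^{2-k}\,\mathbb E\big[pA_2^2e^{pA_2^2/8}\big]\le\exp(p^{2-k}).$$
The last step uses that the even moments of $\sqrt pA_2$ are at most those of a standard Gaussian.

A *population* is a list of $M=\lfloor p^{k-1}/40\rfloor$ sign vectors $z^1,\dots,z^M$. Its test function is $\psi(w)=\sum_jH(z^j\circ w)$, where $\circ$ is the coordinatewise product. This is an associative memory energy of the kind studied by Newman [1988]. For a uniformly random population and fixed $w$,
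$$\Pr[|\psi(w)|>u]\le2\exp(-p(u/2-1/40)),\tag{3}$$
and the same holds if one summand is omitted.

Choose $\rho$, depending only on $k$, so that balls of radius $\rho m$ have at most $e^{p/200}$ points and $H\ge0.9$ within distance $\rho m$ of the all-ones vector. Call a population *regular* if:

1. $|\psi(w)|\le4k$ for all $w$;
2. $\psi(w)\ge0.8$ whenever $w$ is within $\rho m$ of some $z^j$;
3. the set $G$ of vectors within $\rho m$ of $\{w:\psi(w)>0.1\}$ has density at most $e^{-p/100}$;
4. every $z^j$ is balanced, and every pattern on every $2q$ coordinates has frequency $2^{-2q}(1\pm\xi)$, where $\xi=O_q(\sqrt{\log m/M})$.

A random population is regular with probability $1-o(1)$. Properties 1 and 2 follow from (3) and union bounds, conditioning on $z^j$ for the second. Property 3 follows from Markov's inequality, since the expected density is at most $2e^{-p/50}$. Property 4 follows from Hoeffding's inequality.

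*Step 2: many separated populations.* Fix a regular population and its set $G$, and let $\beta=1/(80k)$. The probability that some relabeling of a second, random population has more than $\beta M$ vectors in $G$ is at most
$$m!\,2^Me^{-\beta Mp/100}=\exp(-\Omega(m^k)).$$
Conditioning on regularity at most doubles this. By a union bound over ordered pairs, there are $J=\exp(\Theta(m^k))$ regular populations among which this never happens.

Call a profile *typical for population $i$* if every participant has a ballot $\sigma_{z^j}$ from it, and the distribution of the indices $j$ is within total variation distance $\epsilon$ of uniform. Let $\mathcal N_i$ contain all profiles $\epsilon$-close to a typical one. Take $\epsilon$ small in terms of $k$. By (A), the average of $\psi_i(w(\sigma))$ over a profile in $\mathcal N_i$ is at least
$$0.8-(4k+1)\,8\epsilon/\rho^2>1/2.$$
Over any relabeling of a profile in $\mathcal N_{i'}$ with $i'\ne i$, it is at most
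$$0.1+4k(\beta+\epsilon+8\epsilon/\rho^2)<1/2.$$

*Step 3: the rule.* Let the *tally* of a profile consist of its Borda scores and the sums of $\prod_{x\in S}w_x(\sigma)$ over its ballots, for all $k$-sets $S$. The tally determines the average of each $\psi_i$. Given labels $\ell_1,\dots,\ell_J\in\{\pm1\}$, mark the tallies of all relabelings of profiles in those $\mathcal N_i$ with $\ell_i=1$. Let $f$ select the Borda winners if the tally is marked, and the Borda losers otherwise.

This rule is anonymous, neutral and $O(m^k\log m)$-summable. By Step 2, a profile in $\mathcal N_i$ has a marked tally exactly when $\ell_i=1$. By (B), any $\epsilon$-winner of a typical profile therefore reveals $\ell_i$.

*Step 4: hiding the label.* Choose $i$ uniformly, and give the participants independent uniform indices $j$. Since $n/M\to\infty$, the profile is typical with probability $1-o(1)$. It suffices to consider deterministic protocols with at most $N=\lfloor\gamma m^{2k-1}/\log m\rfloor$ comparisons, for a small constant $\gamma$.

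Let $L_i(\tau)$ be the likelihood ratio of a transcript $\tau$ under population $i$, relative to giving each participant $\sigma_z$ with uniform $z$. It does not depend on the protocol or on the participants' names. By property 4, the two conditional probabilities of each answer agree within a factor $1\pm3\xi$. By the chain rule, the relative entropy of the transcript is at most $9\xi^2N=O(\gamma m^k)$. The negative part of $\log L_i$ has mean at most $1$ under population $i$. So for small $\gamma$,
$$\Pr\nolimits_i[L_i>J^{1/4}]\le\frac{4(9\xi^2N+1)}{\log J}\le\frac1{20}.$$

We choose the labels by a soft-covering argument [Cuff 2016]. Let $\tilde L_i=L_i\mathbf 1\{L_i\le J^{1/4}\}$. For independent uniform labels and fixed $\tau$, Hoeffding's inequality gives $|J^{-1}\sum_i\ell_i\tilde L_i(\tau)|\le1/20$, except with probability $2\exp(-\sqrt J/800)$. Up to renaming participants there are only $\exp(m^{O(1)})$ transcripts, so some labeling satisfies this for all of them.

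For that labeling, every guess $g(\tau)\in\{\pm1\}$ has $\mathbb E[\ell_ig(\tau)]\le1/20+1/20$. So it is correct with probability at most $0.55$, which is less than $2/3-o(1)$. ∎

*Both hypotheses are needed.* Neither neutrality nor summability alone keeps the participants' load small.

PROPOSITION 4.1. *There is $\epsilon>0$ such that, for large $m$ and $n\ge m^2$, there are anonymous rules $f_1$ and $f_2$ with the following properties. The rule $f_1$ is $O(m\log m)$-summable and $f_2$ is neutral. For neither rule can a protocol asking each participant at most $m/50$ comparisons find an $\epsilon$-winner with probability $2/3$ on every profile.*

PROOF. By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subseteq\{\pm1\}^m$ of size at most $2^{m/2}$ on which any $\lfloor m/20\rfloor$ coordinates are uniform. With $\rho=1/100$, its $2\rho m$-neighborhood has density at most $2^{-m/4}$. Let $f_1$ select the Borda winners if most ballots have $w(\sigma)$ within $\rho m$ of $\mathcal C$, and the Borda losers otherwise. Let $f_2$ select the Borda winners if this holds for some relabeling of $\mathcal C$, and the losers otherwise.

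Give the participants independent ballots $\sigma_z$, with $z$ uniform either on $\mathcal C$ or on the whole cube. In both cases, with probability $1-o(1)$, (B) applies and $99\%$ of the vectors are balanced. In the second case, except with probability $m!\,2^n2^{-mn/40}$, no relabeling of $\mathcal C$ has more than $n/10$ of the vectors within distance $2\rho m$.

By (A) and (B), for small $\epsilon$, all $\epsilon$-winners lie in the first half of $C$ in the first case, and in the second half in the second case. But each participant's answers involve at most $m/25$ coordinates, so the transcript has the same law in both cases. ∎

*Smaller electorates.* Suppose $f$ is unchanged by replicating the electorate, and the same $s$ works for all large $n$. Then Theorem 1.1 applies to a sufficiently replicated profile, on which Algorithm 1 asks the same questions with the same probabilities. The lower bound on $n$ disappears, provided copies of a participant may be changed differently. For $k=1$ and $n=m$, each participant then receives polylogarithmically many tasks in expectation. This is the regime of Lee et al. [2014], up to logarithmic factors.

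In large electorates, then, the anonymous and neutral rules that can be approximated through short questionnaires are the ones that can be approximated through short precinct reports. A characterization for electorates no larger than the number of ideas remains open.
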